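# A Local Minkowski–Weyl Theorem for Nonlinear Constraints with Constant Rank on Faces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finitely many smooth equality and inequality constraints near a feasible point, under a rank condition on the faces of the linearized cone. This condition is implied by the constant rank and relaxed constant rank constraint qualifications. We prove that the feasible set is then locally the image of an orthant under a metrically regular map as smooth as the data. Hence the program has a local reformulation with sign constraints only. Local minimizers, Kuhn–Tucker points and, for $C^2$ data, the strong second-order necessary condition correspond under this reformulation. Conversely, every such image of an orthant has a local description satisfying the rank condition. For analytic constraints, the condition is also the weakest constraint qualification for the strong necessary conditions of all orders.

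**Key words:** Nonlinear programming, Constant rank, Constraint qualifications, Minkowski–Weyl theorem, Necessary optimality conditions.

## 1 Introduction

Constant rank conditions entered nonlinear programming with Janin [10] and have been developed in many papers [1–4, 12–16]. Constraints that satisfy them behave in many respects like linear ones. For example, at a local minimizer the Hessian of the Lagrangian is nonnegative on the critical cone for every multiplier, although the multiplier need not be unique.

For linear constraints there is a structural reason for this. By the Minkowski–Weyl theorem [18, Theorem 19.1], the cones defined by finitely many linear inequalities are exactly the linear images of orthants. A substitution therefore turns a linearly constrained problem, however degenerate, into one with sign constraints only. For nonlinear equalities the constant rank theorem provides a similar parametrization. We know of no counterpart for degenerate nonlinear inequalities, and this paper proves a local one in both directions.

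Consider the problem (*NLP*):

$$f(y)\to\min,\qquad y\in C=\{y\in\mathbb R^m\mid h_i(y)\le0,\ i\in I,\quad h_i(y)=0,\ i\in I_0\},$$

where $I$ and $I_0$ are finite. The functions $h_i$ are of class $C^k$, where $k\in\{1,2,\dots,\infty,\omega\}$ and $C^\omega$ means real analytic. The objective is of class $C^1$. Whenever second derivatives appear, we assume $k\ge2$ and $f\in C^2$.

Let $I(y)$ be the set of inequalities active at $y\in C$. We use the Lagrange function $L(y,\lambda)=f(y)+\sum_i\lambda_ih_i(y)$, the multiplier set

$$\Lambda(y)=\{\lambda\mid\nabla_yL(y,\lambda)=0,\ \ \lambda_i\ge0,\ \lambda_ih_i(y)=0,\ i\in I\},$$

and the linearized and critical cones

$$\Gamma_C(y)=\{d\mid\langle\nabla h_i(y),d\rangle\le0,\ i\in I(y),\ \ \langle\nabla h_i(y),d\rangle=0,\ i\in I_0\},$$

$$D_C(y)=\{d\in\Gamma_C(y)\mid\langle\nabla f(y),d\rangle\le0\}.$$

Infeasibility and nonstationarity are measured by

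$$\nu(y)=\sum_{i\in I}\max\{h_i(y),0\}+\sum_{i\in I_0}|h_i(y)|,\qquad\sigma_C(f,y)=\max\{-\langle\nabla f(y),d\rangle\mid d\in\Gamma_C(y),\ |d|\le1\}.$$

The number $\sigma_C(f,y)$ is the usual Kuhn–Tucker residual. It vanishes iff $\Lambda(y)\ne\varnothing$. The same notation is used for other constraint systems.

## 2 Problem Formulation

We first state the optimality conditions in question. For a multiplier $\lambda$ put $\nu_\lambda(y)=\nu(y)+\sum_{i\in I,\ \lambda_i>0}|h_i(y)|$.

**Definition 1.** Let $y^0$ be a feasible point at which multipliers exist.

1) The *strong second-order necessary condition* (SSONC) holds if $\langle d,\nabla^2_{yy}L(y^0,\lambda)d\rangle\ge0$ for all $\lambda\in\Lambda(y^0)$ and $d\in D_C(y^0)$.

2) The *strong necessary condition of order* $q\ge2$ holds if
$$L(y(t),\lambda)\ge f(y^0)+o(t^q),\qquad t\downarrow0,$$
for all $\lambda\in\Lambda(y^0)$ and all polynomial arcs with $y(0)=y^0$ and $\nu_\lambda(y(t))=O(t^q)$.

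For $C^2$ data, $\nu_\lambda(y(t))=O(t^2)$ means $y'(0)\in D_C(y^0)$. So the condition of order two is SSONC.

The linear independence constraint qualification (LICQ) requires the gradients $\nabla h_i(y^0)$, $i\in I_0\cup I(y^0)$, to be independent. The Mangasarian–Fromovitz condition (MFCQ) requires independent equality gradients and a vector orthogonal to them along which all active inequalities strictly decrease to first order. LICQ gives SSONC at local minimizers, whereas MFCQ does not [5, 6].

The constant rank condition (CRCQ) [10] requires every subfamily of the active gradients to have constant rank near $y^0$. Its relaxed form (RCRCQ) [15] requires this only for subfamilies containing all equality gradients. Both give SSONC [1, 15, 16]. Minchenko and Leschov [14] showed that, if multipliers exist, one subfamily is enough, namely the active gradients orthogonal to $D_C(y^0)$. They called this the critical regularity condition.

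Two methods are used to exploit such hypotheses. The first constructs one arc for each direction. It is summarized by the *reformulated McCormick condition* [4, Definition 2.1]: every $d\in\Gamma_C(y^0)$ is the initial velocity of a twice differentiable feasible arc on which exactly those active constraints with $\langle\nabla h_i(y^0),d\rangle=0$ remain active. Weaker rank hypotheses implying this condition were recently found in [4].

The second method rewrites the constraints. Lu [13] proved that a system satisfying CRCQ is locally equivalent to one satisfying MFCQ; see [2, 4] for extensions. Such a reduction does not by itself explain SSONC. It also cannot reach LICQ in the same variables, as the cone over a square shows.

We therefore allow new variables, and require the substitution to be metrically regular.

**Definition 2.** Let $x^0\in X\subset\mathbb R^n$ and $y^0\in C\subset\mathbb R^m$. Let $\Phi$ be a $C^1$ map defined near $x^0$ with $\Phi(x^0)=y^0$. It maps $(X,x^0)$ *regularly* onto $(C,y^0)$ if $\Phi(x)\in C$ for $x\in X$ near $x^0$, and there is $\kappa>0$ with the following property. For all $x\in X$ near $x^0$ and $y\in C$ near $y^0$ there is $x'\in X$ such that

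$$\Phi(x')=y,\qquad|x'-x|\le\kappa|y-\Phi(x)|.$$

Compositions of regular maps are regular, and a regular map determines its image near $y^0$. The effect of smooth substitutions on minimizers and stationary points was studied in general by Levin, Kileel and Boumal [11].

Our aim is to determine which sets are regular images of sets satisfying LICQ. Theorem 2 gives the answer in terms of a weakened form of the rank condition of [14], imposed on every face of the linearized cone.

## 3 Problem Solution

From now on $y^0=0$, and inequalities inactive at $0$ are deleted. Put $a_i=\nabla h_i(0)$ and $\Gamma=\Gamma_C(0)$. The symbol $o(1)$ denotes a quantity tending to zero as all the points involved tend to the origin. Constants $c$ do not depend on those points.

We use three classical results.

- **Hoffman's lemma** [9]. The distance from a point to the solution set of a consistent finite linear system is at most $c$ times the violation of the system, where $c$ depends only on its matrix.
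- **Robinson's error bound** [17]. A $C^1$ system satisfying MFCQ at a point admits such an estimate, with some constant, near that point.
- **Whitney's extension theorem** [19]. Let jets of order $k\le\infty$ be prescribed on a compact set, and let $p_x^q$ be the Taylor polynomial of degree $q$ prescribed at $x$. Suppose that $\partial^\alpha(p_x^q-p_{x'}^q)(x')=o(|x-x'|^{q-|\alpha|})$ uniformly as $|x-x'|\to0$, for all finite $q\le k$ and $|\alpha|\le q$. Then some $C^k$ function has these jets.

Faces are nonempty, and a cone is a face of itself. For a face $F$ of $\Gamma$ set

$$J(F)=\{i\in I\cup I_0\mid\langle a_i,d\rangle=0\ \text{ for all }d\in F\}.$$

Then $\operatorname{span}F=\{d\mid\langle a_i,d\rangle=0,\ i\in J(F)\}$ and $F=\Gamma\cap\operatorname{span}F$. Also $\langle a_i,d\rangle<0$ for $d\in\operatorname{ri}F$ and $i\notin J(F)$.

Choose $B\subset J(F)$ so that $\{a_i\}_{i\in B}$ is a basis of the span of $\{a_i\}_{i\in J(F)}$, and set

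$$C_F=\{y\mid h_i(y)=0,\ i\in B,\quad h_i(y)\le0,\ i\in I\setminus J(F)\}.\tag{1}$$

System (1) satisfies MFCQ at $0$, and its linearized cone is $F$.

**Definition 3.** The *rank condition holds on* $F$ if, for some such $B$,

$$\operatorname{rank}\{\nabla h_i(y),\ i\in J(F)\}=|B|\qquad\text{for all }y\in C_F\text{ near }0.$$

The *facial rank condition* (FRC) holds at $0$ if the rank condition holds on every face of $\Gamma$.

Each of LICQ, CRCQ and RCRCQ implies FRC. If $\Lambda(0)\ne\varnothing$, then $D_C(0)$ is a face of $\Gamma$, and critical regularity [14] implies the rank condition on it.

Both features of Definition 3 have precedents. Rank conditions indexed by faces appear in [2, 3], and Lu [12] related faces to nearby active sets under CRCQ. Testing the rank only along a submanifold appears in [4, Definition 3.3].

Given $F$ and $B$, put $E=\operatorname{span}F$ and let $\Pi$ be the orthogonal projection onto $E$. By the implicit function theorem, the manifold $M=\{y\mid h_i(y)=0,\ i\in B\}$ has a local $C^k$ parametrization $\theta:E\to M$ with $\theta(0)=0$, $\Pi\theta(x)=x$ and $\theta'(0)x=x$.

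**Lemma 1.** The rank condition holds on $F$ with the set $B$ iff all $h_i$, $i\in J(F)$, vanish on $C_F$ near $0$.

**Proof.** Let $\Omega=\{x\in E\mid h_i(\theta(x))\le0,\ i\notin J(F)\}$, so that $C_F=\theta(\Omega)$ near $0$. The rank at $\theta(x)$ equals $|B|$ iff $(h_i\circ\theta)'(x)=0$ for all $i\in J(F)$.

Take $\bar d\in\operatorname{ri}F$ with $\langle a_i,\bar d\rangle\le-2|a_i|$ for $i\notin J(F)$. For small $x\in\Omega$ put $\tilde x=x+|x|\bar d$. The functions defining $\Omega$ strictly decrease in the direction $\bar d$, so $[x,\tilde x]\subset\Omega$. For $i\notin J(F)$ and $0\le t\le1$ we also have

$$h_i(\theta(t\tilde x))\le t|x|\,(-|a_i|+o(1))\le0.$$

Thus $x$ is joined to $0$ by a broken line in $\Omega$ of length $O(|x|)$. Hence a function whose derivative vanishes on $\Omega$ is constant on $\Omega$ near $0$. This proves one implication.

Conversely, every small $x\in\Omega$ is a limit of the interior points $x+t\bar d$ of $\Omega$. So a $C^1$ function vanishing on $\Omega$ has zero derivative there. □

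By an *orthant* we mean a set $Q=\mathbb R^l\times\mathbb R^N_+$, up to the order of the coordinates. Let $R$ be linear and let $F$ be a face of $RQ$. Then $Q_F=Q\cap R^{-1}F$ is a face of $Q$, so it is obtained by setting some of the nonnegative coordinates to zero. Let $Z_F$ be its span and $P_F$ the coordinate projection onto $Z_F$. For faces $F$ and $G$ we have

$$RQ_F=F,\qquad RZ_F=\operatorname{span}F,\qquad P_FQ_G=Q_{F\cap G}.\tag{2}$$

**Definition 4.** Let $Q$ be an orthant, and let $\Phi$ be a $C^k$ map defined near $0\in\mathbb R^{l+N}$ with $\Phi(0)=0$. Put $R=\Phi'(0)$. We call $\Phi$ a *generator chart* of the constraint system if $RQ=\Gamma$ and, for all $i\in I\cup I_0$ and $z\in Q$ near $0$,

$$\langle a_i,Rz\rangle=0\quad\Longrightarrow\quad h_i(\Phi(z))=0.\tag{3}$$

A generator chart need not be injective. The next two lemmas show that it parametrizes the whole feasible set near $0$.

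**Lemma 2.** Let $\varphi$ be a $C^1$ function whose derivative $\alpha=\varphi'(0)$ is nonpositive on an orthant $Q$. Suppose that $\varphi(z)=0$ for all $z\in Q$ near $0$ with $\alpha(z)=0$. Then $\varphi(z)=(1+o(1))\,\alpha(z)$ on $Q$.

**Proof.** The nonzero coefficients of $\alpha$ are negative and belong to nonnegative coordinates. Let $\tilde z$ be obtained from $z\in Q$ by setting those coordinates to zero. Then $\tilde z\in Q$, $\alpha(\tilde z)=0$ and $|z-\tilde z|\le c|\alpha(z)|$. The function $\varphi-\alpha$ vanishes at $\tilde z$ and has derivative $o(1)$ on $[\tilde z,z]$. □

**Lemma 3.** Let $\Phi$ be a generator chart. Then:

(a) $h_i(\Phi(z))=(1+o(1))\langle a_i,Rz\rangle$ for $z\in Q$ and all $i$;

(b) there is $\kappa>0$ such that, for all $z\in Q$ and $y\in\mathbb R^m$ near the origin, some $z'\in Q$ satisfies
$$|z'-z|\le\kappa|y-\Phi(z)|,\qquad|y-\Phi(z')|\le\kappa\,\nu(y).$$

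In particular, $\Phi$ maps $(Q,0)$ regularly onto $(C,0)$.

**Proof.** Assertion (a) is Lemma 2 for $\varphi=h_i\circ\Phi$. It shows that $\Phi(z)\in C$ for small $z\in Q$.

For (b) we use an iteration of Lyusternik–Graves type (see [8]). Put $w=y-\Phi(z)$. By (a) and the mean value theorem,

$$\langle a_i,Rz+w\rangle=h_i(y)+o(1)|\langle a_i,Rz\rangle|+o(1)|w|.$$

If $i\in I_0$, then $\langle a_i,Rz\rangle=0$. If $i\in I$ and the left side is positive, then $|\langle a_i,Rz\rangle|\le|a_i||w|$, because $\langle a_i,Rz\rangle\le0$. Thus $Rz+w$ violates the system defining $\Gamma$ by at most $\nu(y)+o(1)|w|$.

Let $d$ be the projection of $Rz+w$ onto $\Gamma$. Hoffman's lemma and the inclusion $Rz\in\Gamma$ give

$$|Rz+w-d|\le c\,\nu(y)+o(1)|w|,\qquad|d-Rz|\le|w|.$$

The system $z^+\in Q$, $Rz^+=d$ is consistent. By Hoffman's lemma it has a solution with $|z^+-z|\le c|w|$. Moreover $\Phi(z^+)-\Phi(z)=d-Rz+o(1)|w|$. Consequently there are $c,\delta>0$ such that, whenever $|z|,|y|\le\delta$,

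$$|z^+-z|\le c|y-\Phi(z)|,\qquad|y-\Phi(z^+)|\le c\,\nu(y)+\tfrac14|y-\Phi(z)|.$$

Repeat the step $z\mapsto z^+$ as long as $|y-\Phi(z)|>4c\,\nu(y)$. Each step at least halves this residual. The total displacement is therefore at most $2c$ times the initial residual, and the iterates stay in the $\delta$-ball if the initial $z$ and $y$ are small enough. The last iterate, or the limit if the process does not stop, satisfies (b) with $\kappa=4c$. □

The following lemma serves the converse direction. In it, $C$ is an arbitrary set.

**Lemma 4.** Let a $C^k$ map $\Phi$ send an orthant $(Q,0)$ regularly onto $(C,0)$, and put $R=\Phi'(0)$. Let $F$ be a face of $RQ$, and let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}F$. Then there is a $C^k$ map $\gamma:E\to E^\perp$, defined near $0$, such that $\gamma(0)=0$, $\gamma'(0)=0$ and

$$\Phi(z)=\Pi\Phi(z)+\gamma(\Pi\Phi(z))\qquad\text{for all }z\in Q_F\text{ near }0.$$

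**Proof.** On $Z_F$ put $\varphi=\Pi\Phi$ and $\psi=\Phi-\varphi$. We first show that, for small $z,z'\in Q_F$,

$$\varphi(z)=\varphi(z')\quad\Longrightarrow\quad\psi(z)=\psi(z').\tag{4}$$

Otherwise there are $z_n,z_n'\to0$ in $Q_F$ such that $w_n=\Phi(z_n')-\Phi(z_n)$ is a nonzero vector of $E^\perp$. We may assume that $w_n/|w_n|\to w$. Regularity provides $\xi_n$ with

$$z_n+\xi_n\in Q,\qquad\Phi(z_n+\xi_n)-\Phi(z_n)=w_n,\qquad|\xi_n|\le\kappa|w_n|.$$

Hence $w_n=R\xi_n+o(|w_n|)$, and $R\xi_n$ lies in the closed cone $RQ+E$. So $w\in RQ+E$. Exchanging $z_n$ and $z_n'$ gives $-w\in RQ+E$.

Write $w=d_1+e_1$ and $-w=d_2+e_2$ with $d_j\in RQ$ and $e_j\in E$. Then $d_1+d_2\in RQ\cap E=F$. Since $F$ is a face, $d_1\in F$, and so $w\in E$. This is impossible for a unit vector of $E^\perp$, and (4) is proved.

If $E=\{0\}$, then (4) proves the lemma. Otherwise choose $\zeta\in\operatorname{ri}Q_F$ with $\bar d=R\zeta\ne0$. Choose a linear map $T:E\to Z_F$ with $RT=\mathrm{id}$ and $T\bar d=\zeta$. The implicit function theorem gives a $C^k$ map $u(z,x)\in E$, defined near $(0,0)\in Z_F\times E$, such that

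$$\varphi(z+Tu(z,x))=x,\qquad u(z,x)=x-\varphi(z)+o(1)|x-\varphi(z)|.$$

Put $\gamma_z(x)=\psi(z+Tu(z,x))$. Then $\gamma_z(\varphi(z))=\psi(z)$, and $\gamma_0'(0)=0$ because $\psi'(0)=0$.

Since $\zeta$ is interior to $Q_F$ in $Z_F$, there is an open convex cone $K\subset E$ containing $\bar d$ such that $Tu(z,x)\in Q_F$ for all small $z,x$ with $x-\varphi(z)\in K$. By (4), for small $z,z'\in Q_F$ and small $x$,

$$\gamma_z(x)=\gamma_{z'}(x)\qquad\text{if }x\in(\varphi(z)+K)\cap(\varphi(z')+K).\tag{5}$$

Suppose first that $k=\omega$. By (4), $\psi(z)=\gamma_0(\varphi(z))$ for small $z\in Q_F$ with $\varphi(z)\in K$. These points include a neighbourhood in $Z_F$ of $t\zeta$ for each small $t>0$. By analyticity the identity holds near $0$, and we take $\gamma=\gamma_0$.

Now let $k\le\infty$. For a small $\delta>0$ consider the compact set $\{\varphi(z)\mid z\in Q_F,\ |z|\le\delta\}$. At its point $x=\varphi(z)$ prescribe the jet of $\gamma_z$. By (5) this jet does not depend on the choice of $z$, since $x$ lies in the closure of the open set $x+K$.

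Let $x=\varphi(z)$ and $x'=\varphi(z')$ be distinct. For a sufficiently large fixed $c$, the point $x''=x+c|x-x'|\bar d$ lies in both $x+K$ and $x'+K$. By (5), $\gamma_z-\gamma_{z'}$ vanishes near $x''$. For finite $q\le k$, the derivatives of the maps $\gamma_z$ up to order $q$ are equicontinuous. Taylor's formula at $x''$ therefore gives

$$\partial^\alpha(\gamma_z-\gamma_{z'})(x')=o(|x-x'|^{q-|\alpha|}),\qquad|\alpha|\le q,$$

uniformly as $|x-x'|\to0$. Replacing $\gamma_z$ by its Taylor polynomial of degree $q$ at $x$ introduces an error of the same order. Whitney's theorem now yields $\gamma$. □

We can now construct the charts.

**Theorem 1.** A $C^k$ constraint system has a $C^k$ generator chart iff it satisfies FRC at $0$. In that case, for any orthant $Q$, any linear map $R$ with $RQ=\Gamma$ can be prescribed as the derivative of the chart at $0$.

**Proof.** Let FRC hold, and fix for each face a set $B$ as in Definition 3. Take any $Q$ and $R$ with $RQ=\Gamma$; they exist by the linear Minkowski–Weyl theorem.

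Start with $\Phi(z)=Rz$ and treat the faces one at a time, in order of nondecreasing dimension. We keep $\Phi(0)=0$ and $\Phi'(0)=R$. For every face $G$ already treated, we also keep the property

$$h_i(\Phi(z))=0\qquad\text{for }i\in J(G)\text{ and }z\in Q_G\text{ near }0.\tag{6}$$

Let $F$ be the next face, with $M$, $\theta$ and $\Pi$ as before Lemma 1. The $C^k$ map $\rho(y)=\theta(\Pi y)$ takes values in $M$, fixes the points of $M$ near $0$, and has $\rho'(0)=\Pi$. Define

$$\widetilde\Phi(z)=\Phi(z)+\rho(\Phi(P_Fz))-\Phi(P_Fz).\tag{7}$$

The added term vanishes at $0$. By (2), so does its derivative $(\Pi-\mathrm{id})RP_F$.

We check that the correction does not disturb an earlier face $G$. Since $G\ne F$ and $\dim G\le\dim F$, the face $F\cap G$ is a proper face of $F$ and has been treated. For $z\in Q_G$ we have $P_Fz\in Q_{F\cap G}$. As $B\subset J(F)\subset J(F\cap G)$, property (6) gives $\Phi(P_Fz)\in M$. Hence $\widetilde\Phi=\Phi$ on $Q_G$ near $0$.

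Next we establish (6) for $F$. For small $z\in Q_F$ we have $\widetilde\Phi(z)=\rho(\Phi(z))\in M$. Let $i\notin J(F)$. Then $G=F\cap a_i^\perp$ is a proper face of $F$ with $i\in J(G)$, so $h_i\circ\widetilde\Phi$ vanishes near $0$ on

$$Q_G=\{z\in Q_F\mid\langle a_i,Rz\rangle=0\}.$$

Lemma 2 on the orthant $Q_F$ gives $h_i(\widetilde\Phi(z))\le0$ for small $z\in Q_F$. Thus $\widetilde\Phi(z)\in C_F$, and Lemma 1 gives (6) for $\widetilde\Phi$ and $F$. Replace $\Phi$ by $\widetilde\Phi$.

After finitely many steps (6) holds for all faces. Taking $G=\Gamma\cap a_i^\perp$ gives (3).

Conversely, let $\Phi$ be a generator chart, and fix $F$ and $B$. The restriction of $\Phi$ to $Z_F$ is a generator chart of system (1), with orthant $Q_F$. By Lemma 3, every small $y\in C_F$ equals $\Phi(z)$ for a small $z\in Q_F$. Then (3) gives $h_i(y)=0$ for all $i\in J(F)$, and Lemma 1 applies. □

The next theorem is the main result.

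**Theorem 2.** Let $0\in C\subset\mathbb R^m$ and $k\in\{1,2,\dots,\infty,\omega\}$. The following assertions are equivalent:

(a) near $0$, $C$ is the feasible set of a $C^k$ system satisfying FRC at $0$;

(b) near $0$, $C$ is the feasible set of a $C^k$ system satisfying FRC and MFCQ at $0$;

(c) some $C^k$ map sends an orthant $(Q,0)$ regularly onto $(C,0)$;

(d) there is a set $X\subset\mathbb R^m\times\mathbb R^n$, defined near the origin by $C^k$ constraints satisfying LICQ there, such that the projection $(y,z)\mapsto y$ sends $(X,0)$ regularly onto $(C,0)$;

(e) $(C,0)$ is a regular $C^k$ image of the feasible set of a $C^k$ system satisfying FRC at the reference point.

**Proof.** Clearly (b) implies (a). Theorem 1 and Lemma 3 show that (a) implies (c). Given (c), the set $X=\{(y,z)\mid y-\Phi(z)=0,\ z\in Q\}$ satisfies (d). Since LICQ implies FRC, (d) implies (e). Composing with a generator chart shows that (e) implies (c).

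It remains to derive (b) from (c). Put $R=\Phi'(0)$ and $\Gamma=RQ$. For a face $F$ of $\Gamma$, let $\Pi_F$ and $\gamma_F$ be given by Lemma 4. Let $b_1,\dots,b_r$ be a basis of $\Gamma^\perp$. For each facet $G$ of $\Gamma$, let $n_G\in\operatorname{span}\Gamma$ be its outer unit normal. Consider the system

$$\langle b_j,\,y-\gamma_\Gamma(\Pi_\Gamma y)\rangle=0,\quad j=1,\dots,r,\qquad\langle n_G,\,y-\gamma_G(\Pi_Gy)\rangle\le0\quad\text{for all facets }G.\tag{8}$$

Its gradients at $0$ are the vectors $b_j$ and $n_G$. So its linearized cone is $\Gamma$, and MFCQ holds with any direction in $\operatorname{ri}\Gamma$.

By Lemma 4, the equalities hold at $\Phi(z)$ for all small $z\in Q$. If also $\langle n_G,Rz\rangle=0$, then $z\in Q_G$, and Lemma 4 shows that the inequality indexed by $G$ is active at $\Phi(z)$. Thus $\Phi$ is a generator chart of (8).

By Theorem 1, system (8) satisfies FRC. By Lemma 3, $\Phi$ sends $(Q,0)$ regularly onto the feasible set of (8), which therefore coincides with $C$ near $0$. □

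By Theorem 1, the number of inequalities in (c) and (d) can be taken equal to the number of extreme rays of the tangent cone of $C$ at $0$, modulo its lineality space. No smaller number is possible. Indeed, a set satisfying LICQ with $N$ active inequalities is locally diffeomorphic to $\mathbb R^l\times\mathbb R^N_+$, and the derivative of a regular map sends this orthant onto the tangent cone.

**Corollary 1.** Let FRC hold at $0$ and let $\Phi$ be a generator chart. There are a neighbourhood $V$ of the origin and $\kappa>0$ such that the following holds for every objective $f$ and every $z\in Q\cap V$, with $g=f\circ\Phi$ and $y=\Phi(z)$.

(a) The point $y$ is a local minimizer of $f$ on $C$ iff $z$ is a local minimizer of $g$ on $Q$.

(b) $\Phi'(z)\Gamma_Q(z)=\Gamma_C(y)$, and $\kappa^{-1}\sigma_C(f,y)\le\sigma_Q(g,z)\le\kappa\,\sigma_C(f,y)$.

(c) Let the data be $C^2$ and $\Lambda(y)\ne\varnothing$. Then $\Phi'(z)$ maps the critical cone $D_Q(z)$ of $g$ onto $D_C(y)$. For all $\xi\in D_Q(z)$ and all $\lambda\in\Lambda(y)$,
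$$\langle\xi,\nabla^2g(z)\xi\rangle=\langle d,\nabla^2_{yy}L(y,\lambda)d\rangle,\qquad d=\Phi'(z)\xi.$$
Hence SSONC holds at $y$ iff it holds at $z$.

(d) Let the data be $C^2$, write $z=(s,u_1^2,\dots,u_N^2)$, and let $\hat g(s,u)=g(s,u_1^2,\dots,u_N^2)$. Then $y$ is a local minimizer of (*NLP*) iff $(s,u)$ is an unconstrained local minimizer of $\hat g$. If $\nabla\hat g(s,u)=0$ and $\nabla^2\hat g(s,u)$ is positive semidefinite, then $\Lambda(y)\ne\varnothing$.

**Proof.** Assertion (a) follows from the continuity and regularity of $\Phi$.

(b) If $\xi\in\Gamma_Q(z)$, the arc $\Phi(z+t\xi)$ is feasible for small $t\ge0$, so $\Phi'(z)\xi\in\Gamma_C(y)$. If $d\in\Gamma_C(y)$, then $\nu(y+td)=o(t)$. Lemma 3(b) gives $z_t\in Q$ with $|z_t-z|\le\kappa t|d|$ and $\Phi(z_t)=y+td+o(t)$. Any cluster point $\xi$ of $(z_t-z)/t$ satisfies

$$\xi\in\Gamma_Q(z),\qquad|\xi|\le\kappa|d|,\qquad\Phi'(z)\xi=d.$$

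Since $\Phi'$ is bounded near $0$, both estimates follow after enlarging $\kappa$.

(c) The assertion on the cones follows from (b). Let $\lambda_i\ne0$. Then $h_i(y)=0$ and $\langle\nabla h_i(y),d\rangle=0$, so $h_i(\Phi(z+t\xi))=o(t)$. By Lemma 3(a), the affine function $t\mapsto\langle a_i,R(z+t\xi)\rangle$ is also $o(t)$ as $t\downarrow0$. It is therefore zero, and (3) gives $h_i(\Phi(z+t\xi))=0$. Thus

$$g(z+t\xi)=L(\Phi(z+t\xi),\lambda)\qquad\text{for small }t\ge0.$$

Differentiate twice at $t=0$ and use $\nabla_yL(y,\lambda)=0$.

(d) This is the standard squared-variable argument [7, 11]. The squaring map is continuous and open onto $Q$, so the first assertion follows from (a). Let $g_j$ be the partial derivative of $g$ at $z$ in the $j$-th nonnegative coordinate. We have $\partial\hat g/\partial u_j=2u_jg_j$, and $\partial^2\hat g/\partial u_j^2=2g_j$ if $u_j=0$. Together with $\nabla_s\hat g=0$, this makes $z$ a Kuhn–Tucker point, and (b) applies. □

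Theorem 2 allows a new description of $C$. For analytic systems satisfying MFCQ the converse holds for the given constraints, and it needs only the transfer of approximate Kuhn–Tucker points.

**Theorem 3.** Let the $h_i$ be analytic and let MFCQ hold at $0$. The following assertions are equivalent.

(a) There are a set $X$ defined by analytic constraints satisfying LICQ at $x^0\in X$, an analytic map $\Phi$ with $\Phi(x^0)=0$, and $\kappa>0$, such that for all $x\in X$ near $x^0$ and all linear $f$,
$$\Phi(x)\in C,\qquad\sigma_C(f,\Phi(x))\le\kappa\,\sigma_X(f\circ\Phi,x).\tag{9}$$

(b) Some inequalities (possibly none) can be deleted, without changing $C$ near $0$, so that the remaining system satisfies FRC at $0$.

**Proof.** Given (b), apply Corollary 1(b) to the remaining system. Restoring the deleted inequalities cannot increase $\sigma_C$, so (a) holds.

Assume (a). After an analytic change of variables, which only changes $\kappa$, we may take $(X,x^0)=(Q,0)$ with $Q$ an orthant. Put $R=\Phi'(0)$. Feasibility gives $RQ\subset\Gamma$. By (9) at $0$, every linear function nonnegative on $RQ$ is nonnegative on $\Gamma$. Hence $RQ=\Gamma$.

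Let $G$ be a facet of $\Gamma$ with outer unit normal $n_G\in\operatorname{span}\Gamma$. We claim that some inequality is active at $\Phi(z)$ for every small $z\in Q_G$. Suppose that none is active along a sequence $z_n\to0$ in $Q_G$, and take $f(y)=-\langle n_G,y\rangle$. By MFCQ, the subspaces $\Gamma_C(\Phi(z_n))$ converge to $\operatorname{span}\Gamma$. Thus $\sigma_C(f,\Phi(z_n))\to1$. On the other hand, $\langle n_G,R\xi\rangle\le0$ for $\xi\in\Gamma_Q(z_n)\subset Q+Z_G$, so

$$\sigma_Q(f\circ\Phi,z_n)\le\|\Phi'(z_n)-R\|\to0.$$

This contradicts (9) and proves the claim.

It follows that $\prod_{i\in I}h_i\circ\Phi$ vanishes on $Q_G$ near $0$. By analyticity, one factor $h_{i(G)}\circ\Phi$ vanishes near $0$ on $Z_G$. Hence $a_{i(G)}\perp\operatorname{span}G$. By MFCQ, $\langle a_{i(G)},\cdot\rangle$ is negative somewhere on $\Gamma$, so on $\operatorname{span}\Gamma$ it is a positive multiple of $\langle n_G,\cdot\rangle$.

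Keep the equalities and the inequalities $i(G)$. This subsystem has linearized cone $\Gamma$, and $\Phi$ is a generator chart for it. By Theorem 1 it satisfies FRC. Its feasible set contains $C$. By Lemma 3, each of its small feasible points is $\Phi(z)$ for a small $z\in Q$, and so lies in $C$. □

We return to the optimality conditions. Part (a) of the next theorem extends the theorem of [14], and part (b) is a converse.

**Theorem 4.** Let $F$ be a face of $\Gamma$.

(a) Let the rank condition hold on $F$. If $0$ is a local minimizer of (*NLP*) with $\Lambda(0)\ne\varnothing$ and $D_C(0)=F$, then the strong necessary conditions of all orders hold at $0$.

(b) Let the $h_i$ be analytic and let the rank condition fail on $F$. Then there is an analytic objective, minimized on $C$ at $0$, with $\Lambda(0)\ne\varnothing$ and $D_C(0)=F$, for which the strong necessary condition of some order fails.

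**Proof.** (a) Fix $\lambda\in\Lambda(0)$. The face $F$ consists of those $d\in\Gamma$ with $\langle a_i,d\rangle=0$ whenever $\lambda_i>0$. In particular, $\lambda_i=0$ for $i\notin J(F)$.

For small $y$ let $y'$ be a nearest point of $C_F$, and put $w=y-y'$. By Lemma 1, $y'\in C$ and $h_i(y')=0$ for $i\in J(F)$. So $h_i(y)=\langle a_i,w\rangle+o(1)|w|$ for these $i$. Robinson's error bound for (1) gives

$$|w|\le c\sum_{i\in J(F)}|\langle a_i,w\rangle|+c\,\nu(y)+o(1)|w|.\tag{10}$$

Consider the linear system indexed by $J(F)$ that requires $\langle a_i,d\rangle=0$ if $i\in I_0$ or $\lambda_i>0$, and $\langle a_i,d\rangle\le0$ otherwise. If $d$ solves it and $\bar d\in\operatorname{ri}F$, then $\bar d+\varepsilon d\in F$ for small $\varepsilon>0$. Its solution set is therefore $\operatorname{span}F$.

By Hoffman's lemma, the sum in (10) is at most $c\,\nu_\lambda(y)+o(1)|w|$. Hence $|w|\le c\,\nu_\lambda(y)$. Since $\nabla_yL(0,\lambda)=0$,

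$$L(y,\lambda)=L(y',\lambda)+o(1)|w|=f(y')+o(1)|w|\ge f(0)+o(1)\,\nu_\lambda(y).$$

This gives the conditions of all orders.

(b) Choose any $B$. By Lemma 1, the analytic map $H=(h_i\circ\theta)_{i\in J(F)}$ on $E$ is not identically zero near $0$. Its first nonzero homogeneous term $H_q$ has degree $q\ge2$. Since $\operatorname{ri}F$ is open in $E$, there is $d\in\operatorname{ri}F$ with $H_q(d)\ne0$.

Let $y(t)$ be the Taylor polynomial of degree $q$ of $\theta(td)$. As $t\downarrow0$, the value $h_i(y(t))$ is negative for $i\notin J(F)$, is $O(t^q)$ for $i\in J(F)$, and is $O(t^{q+1})$ for $i\in B$. For some $j\in J(F)\setminus B$,

$$h_j(y(t))=\beta t^q+O(t^{q+1}),\qquad\beta\ne0.$$

Take $f=-\sum_{i\in J(F)}h_i$. Then $f\ge0=f(0)$ on $C$, and $D_C(0)=F$. Write $a_j=\sum_{i\in B}\mu_ia_i$. For small $|\varepsilon|$ there is a multiplier $\lambda\in\Lambda(0)$, positive on $J(F)$ and zero elsewhere, such that

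$$L(\cdot,\lambda)=\varepsilon\Big(h_j-\sum_{i\in B}\mu_ih_i\Big).$$

Then $\nu_\lambda(y(t))=O(t^q)$ and $L(y(t),\lambda)=\varepsilon\beta t^q+O(t^{q+1})$. Choosing $\varepsilon\beta<0$ violates the condition of order $q$. □

**Corollary 2.** For analytic constraints the following are equivalent at $0$:

(a) FRC holds;

(b) an analytic generator chart exists;

(c) the reformulated McCormick condition holds;

(d) for every analytic objective with a local minimum on $C$ at $0$, multipliers exist and the strong necessary conditions of all orders hold.

**Proof.** Theorem 1 gives the equivalence of (a) and (b). Corollary 1 and Theorem 4 give that of (a) and (d). By Lemma 3(a), the arcs $\Phi(tz)$, $z\in Q$, show that (b) implies (c).

If (a) fails, take $F$, $H$ and $d$ from the proof of Theorem 4(b). An arc as in (c) for this $d$ would have the form $\theta(td+o(t))$, with $H(td+o(t))=0$. This contradicts $H_q(d)\ne0$. □

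Two examples mark the scope of these results.

**Example 1.** FRC cannot be replaced by RCRCQ in Theorem 2(a). In $\mathbb R^4$ consider

$$y_1+\tau y_2+\tau^2y_3\ge0,\qquad\tau=0,\ 1,\ 2,\ 3,\ 4+y_4.$$

Here $\Gamma$ is the product of a pentagonal cone and the $y_4$-axis. On every face other than this axis the relevant gradients are independent. For the axis itself, $C_F$ is the axis, where all five constraints vanish. So FRC holds.

Suppose that this set had a $C^1$ description satisfying RCRCQ at $0$. Its linearized cone would be the tangent cone $\Gamma$, so its active gradients would have rank three near $0$. By the constant rank theorem, in suitable $C^1$ coordinates the constraints would not depend on the last coordinate. The tangent cones of $C$ along a curve tangent to the $y_4$-axis would then all be linearly isomorphic.

Near $0$, tangent cones with five facets occur only on the axis. Their facet normals determine five points $(1:\tau:\tau^2)$ of a conic. An isomorphism preserves this conic and, up to a permutation, the cross-ratios of the points. This is possible for only finitely many values of $y_4$, a contradiction.

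**Example 2.** The system $y_2\ge0$, $y_2\ge y_1^3$ satisfies MFCQ at $0$. Neither inequality can be deleted, and the rank condition fails on the face $\{d\mid d_2=0\}$. By Theorem 3, the system has no analytic LICQ reformulation with property (9).

Nevertheless, the Hessians of both constraints vanish at $0$, and every $d\in\Gamma$ has a feasible arc $td+O(t^3)$. So SSONC holds whenever $0$ is a local minimizer of a $C^2$ objective. Thus order two alone would not suffice in Corollary 2(d).

## 4 Conclusions

The sets that admit a local description with constant rank on faces are exactly the regular projections of sets satisfying LICQ, in each class $C^k$, $1\le k\le\infty$, and in the analytic class. In particular, near a point satisfying CRCQ or RCRCQ, a nonlinear program can be rewritten with sign constraints only and without loss of smoothness. The substitution does not depend on the objective. For analytic constraints, FRC is also equivalent to the reformulated McCormick condition and to the validity of the strong necessary conditions of all orders for all analytic objectives.

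The results are local. The number of sign constraints is optimal but, as in the linear case, it can be exponential in the number of original constraints.
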